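\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CCR}{\mathrm{CCR}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\Lim}{Lim}

\begin{document}

\title{A short proof of the asymptotic representation theorem\\
for locally asymptotically normal quantum statistical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
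\maketitle

\begin{abstract}
We give a short, self-contained proof of the asymptotic quantum representation theorem of Fujiwara and Yamagata [{\it Ann.\ Statist.} {\bf 51} (2023) 1159--1182], under its original hypotheses. A single isometry sends purifications of the limiting Gaussian states to asymptotic purifications of the local states, and the limiting measurement is the compression of the given measurements by this isometry. The argument needs neither a quantum L\'evy--Cram\'er continuity theorem nor a quantum Le Cam third lemma, and it treats classical, quantum and hybrid limits together.
\end{abstract}

%--------------------------------------------------------------------
\section{Introduction}\label{sec:intro}
%--------------------------------------------------------------------

Classical statistical models $\{P^{(n)}_\theta:\theta\in\Theta\subset\R^d\}$ are {\em locally asymptotically normal} (LAN) at $\theta_0$ when, for each $h\in\R^d$,
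\[
 \log\frac{dP^{(n)}_{\theta_0+h/\sqrt n}}{dP^{(n)}_{\theta_0}}
 =h\cdot\Delta^{(n)}-\frac12h^\top Jh+o_{P_{\theta_0}}(1),
\]
where $J>0$ and the law of $\Delta^{(n)}$ under $P^{(n)}_{\theta_0}$ tends to $N(0,J)$. Up to the remainder, the right-hand side is the log-likelihood ratio of $N(Jh,J)$ to $N(0,J)$. Le Cam's representation theorem \cite[Theorem 7.10]{vaart} turns this resemblance into a source of lower bounds. It says that if a sequence of statistics has a limit law under every $h$, then one randomized statistic on the Gaussian shift model has exactly these laws.

Quantum LAN has been developed along several lines. Gu\c{t}\u{a} and Kahn \cite{GK,KG} constructed channels that convert i.i.d.\ models to Gaussian ones and back, with vanishing error in trace norm. Gu\c{t}\u{a} and Jen\v{c}ov\'a \cite{GJ} studied a weak convergence based on Connes cocycles. We work with a third formulation, due to Yamagata, Fujiwara and Gill \cite{YFG} and extended in \cite{FY20}, which expands a quantum likelihood ratio and does not assume independence.

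To state it, we recall some conventions. Let $S$ be a real skew-symmetric $r\times r$ matrix of rank $2k$, put $c=r-2k$, and choose an invertible real matrix $T$ with
\begin{equation}\label{eq:normal}
 T^\top ST=0_c\oplus\frac12\begin{pmatrix}0&-I_k\\ I_k&0\end{pmatrix}.
\end{equation}
The canonical observables $X=(X_1,\dots,X_r)$ act on functions of $(z,q)\in\R^c\times\R^k$ by $T^\top X=(z,q,-\ii\partial_q)$. Their exponentials satisfy
\[
 e^{\ii\xi\cdot X}e^{\ii\eta\cdot X}=e^{\ii\xi^\top S\eta}\,e^{\ii(\xi+\eta)\cdot X}
\]
and generate the von Neumann algebra $\CCR(S)=L^\infty(\R^c)\otimes B(L^2(\R^k))$. A normal state is determined by its values on these exponentials. For $\Sigma=V+\ii S\ge0$ with $V$ real, the {\em Gaussian state} $N(m,\Sigma)$ is the normal state $\phi$ with $\phi(e^{\ii\xi\cdot X})=\exp(\ii\xi\cdot m-\frac12\xi^\top V\xi)$. For observables $X^{(n)}=(X^{(n)}_1,\dots,X^{(n)}_r)$ and states $\rho^{(n)}$, the notation $(X^{(n)},\rho^{(n)})\rightsquigarrow N(m,\Sigma)$ means that
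\[
 \Tr\rho^{(n)}e^{\ii\xi_1\cdot X^{(n)}}\cdots e^{\ii\xi_l\cdot X^{(n)}}
 \longrightarrow\phi\bigl(e^{\ii\xi_1\cdot X}\cdots e^{\ii\xi_l\cdot X}\bigr)
 \qquad(l\ge1,\ \xi_1,\dots,\xi_l\in\R^r).
\]

Now let $\{\rho^{(n)}_\theta:\theta\in\Theta\subset\R^d\}$ be quantum statistical models on finite dimensional Hilbert spaces $\cH^{(n)}$. We abbreviate
\[
 \rho^{(n)}:=\rho^{(n)}_{\theta_0},\qquad \sigma^{(n)}_h:=\rho^{(n)}_{\theta_0+h/\sqrt n}.
\]
A {\em square-root likelihood ratio} is an operator $R^{(n)}_h\ge0$ for which the {\em singular part} $\sigma^{(n)}_h-R^{(n)}_h\rho^{(n)}R^{(n)}_h$ is positive and has support orthogonal to that of $\rho^{(n)}$.

\begin{definition}[q-LAN \cite{FY20,FY23}]\label{def:qlan}
The models are {\em q-LAN} at $\theta_0$ if there are observables $\Delta^{(n)}=(\Delta^{(n)}_1,\dots,\Delta^{(n)}_d)$ and a matrix $J\ge0$ with ${\rm Re}\,J>0$ such that $(\Delta^{(n)},\rho^{(n)})\rightsquigarrow N(0,J)$ and, for each $h\in\R^d$,
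\begin{equation}\label{eq:qlan}
 R^{(n)}_h+o_{L^2}(\rho^{(n)})
 =\exp\left\{\frac12\Bigl(h\cdot\Delta^{(n)}-\frac12h^\top Jh+o_D(h\cdot\Delta^{(n)},\rho^{(n)})\Bigr)\right\}.
\end{equation}
\end{definition}

Both remainders are sequences of observables and may depend on $h$. The relation $O^{(n)}=o_{L^2}(\rho^{(n)})$ means $\Tr\rho^{(n)}(O^{(n)})^2\to0$. The relation $O^{(n)}=o_D(Y^{(n)},\rho^{(n)})$ means that adding real multiples of $O^{(n)}$ to the observables $t_jY^{(n)}$ does not change the limit of $\Tr\rho^{(n)}\prod_je^{\ii t_jY^{(n)}}$ \cite[Definition 5.5]{FY20}. We use only the special case
\begin{equation}\label{eq:oD}
 \Tr\rho^{(n)}e^{-\ii tY^{(n)}}e^{\ii t(Y^{(n)}+O^{(n)})}\longrightarrow1\qquad(t\in\R).
\end{equation}

Fujiwara and Yamagata \cite{FY23} proved a representation theorem for q-LAN models that satisfy one further condition, $D$-extendibility. From it they derived sharp bounds for regular and minimax estimation. Karmakar, Lahiry and Yamagata \cite{KLY} have since used the theorem to bound the local power of tests. The proof in \cite{FY23} is the only one we know of. It builds on the theory of quantum contiguity in \cite{FY20} and requires several extensions of that theory. Our purpose is to prove the same theorem directly from the definitions.

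Section \ref{sec:main} states the theorem and compares the two proofs. Section \ref{sec:prelim} collects three elementary facts about the Gaussian model, which are verified in Appendix \ref{app:lemmas}. The proof itself is in Section \ref{sec:proof}. Section \ref{sec:appl} records a by-product, and Section \ref{sec:concl} concludes.

%--------------------------------------------------------------------
\section{Main results}\label{sec:main}
%--------------------------------------------------------------------

The Gaussian model generated by $\Delta^{(n)}$ alone can be too small to reproduce all limit laws \cite[Example 2.1]{FY23}. The following condition supplies the missing observables. The symbol $\#$ denotes the matrix geometric mean \cite{KA}.

\begin{definition}[$D$-extendibility \cite{FY23}]\label{def:D}
Models that are q-LAN at $\theta_0$ are {\em $D$-extendible} there if $\Delta^{(n)}=F^\top X^{(n)}$ for a real $r\times d$ matrix $F$ and observables $X^{(n)}=(X^{(n)}_1,\dots,X^{(n)}_r)$ with the following properties. For some $\Sigma\ge0$ with ${\rm Re}\,\Sigma>0$,
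\begin{equation}\label{eq:D1}
 (X^{(n)},\rho^{(n)})\rightsquigarrow N(0,\Sigma),
\end{equation}
and for all $\xi,\eta\in\R^r$,
\begin{equation}\label{eq:D2}
 \Tr\sqrt{\rho^{(n)}}\,e^{\ii\xi\cdot X^{(n)}}\sqrt{\rho^{(n)}}\,e^{\ii\eta\cdot X^{(n)}}
 \longrightarrow
 \chi(\xi,\eta):=\exp\left\{-\frac12
 \begin{pmatrix}\xi\\ \eta\end{pmatrix}^{\!\top}
 \begin{pmatrix}\Sigma&\Sigma\#\Sigma^\top\\ \Sigma\#\Sigma^\top&\Sigma^\top\end{pmatrix}
 \begin{pmatrix}\xi\\ \eta\end{pmatrix}\right\}.
\end{equation}
\end{definition}

From now on $V={\rm Re}\,\Sigma$ and $S={\rm Im}\,\Sigma$, and $\phi_h$ is the state $N(VFh,\Sigma)$ on $\CCR(S)$. In the notation of \cite{FY23}, its mean is $({\rm Re}\,\tau)h$ with $\tau=\Sigma F$. Both $S$ and $\Sigma$ may be singular.

\begin{theorem}[Asymptotic quantum representation theorem {\cite[Theorem 2.4]{FY23}}]\label{thm:rep}
Let the models be q-LAN and $D$-extendible at $\theta_0$. Let $M^{(n)}$ be POVMs on $\cH^{(n)}$ with outcomes in $\R^s$, and suppose that for each $h\in\R^d$ the laws $\cL^{(n)}_h:=\Tr\sigma^{(n)}_hM^{(n)}(\,\cdot\,)$ converge weakly to a probability measure $\cL_h$. Then some POVM $M^{(\infty)}$ over $\R^s$ with values in $\CCR(S)$ satisfies
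\[
 \phi_h(M^{(\infty)}(B))=\cL_h(B)
\]
for all $h\in\R^d$ and all Borel sets $B\subset\R^s$.
\end{theorem}

We obtain this from a statement in which no measurement appears. A {\em generalized limit} $\Lim$ is a positive linear functional on bounded complex sequences that agrees with $\lim$ on convergent ones. It exists by the Hahn--Banach theorem, and on real sequences it lies between $\liminf$ and $\limsup$. Let $\cA$ be the $C^*$-algebra of norm-bounded sequences $A=(A^{(n)})_n$ with $A^{(n)}\in B(\cH^{(n)})$.

\begin{theorem}[Representation of bounded sequences]\label{thm:map}
Let the models be q-LAN and $D$-extendible at $\theta_0$. For each generalized limit there is a unital completely positive map $\Phi:\cA\to\CCR(S)$ such that
\begin{equation}\label{eq:map}
 \phi_h(\Phi(A))=\Lim_n\Tr\sigma^{(n)}_hA^{(n)}\qquad(A\in\cA,\ h\in\R^d).
\end{equation}
\end{theorem}

The main simplification concerns the passage from $h=0$ to general $h$. In \cite{FY23}, a limit of the measurement is first built at $h=0$. It is then carried to other $h$ by limit theorems for products in which the measurement stands between unbounded functions of noncommuting observables. This takes two sandwiched L\'evy--Cram\'er theorems and a sandwiched Le Cam third lemma \cite[Lemmas 3.5, 3.6 and Corollary 3.7]{FY23}. We show instead that the sequence $R^{(n)}_h\sqrt{\rho^{(n)}}$ is the image of a Gaussian vector under a fixed isometry. For each $h$ this concerns the law of one observable, so classical probability on the real line suffices.

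The isometry also makes three other parts of the original argument unnecessary.
\begin{itemize}
\item Limit operators are compressions. They need not be reconstructed from positive definite kernels, or located in $\CCR(S)$ by a kernel identity \cite[Lemmas 3.3 and 3.4]{FY23}.
\item One explicit Gaussian function on $\R^r$ serves for every $\Sigma$. We need no purity criterion \cite[Lemma 3.1 and Corollary 3.2]{FY23}, and no splitting of $X^{(n)}$ into classical and quantum parts.
\item Since $\Phi$ is linear, the Riesz--Markov theorem gives the POVM at once. No selection or regularization of operator-valued distribution functions is involved.
\end{itemize}

\begin{remark}[Origin of the ingredients]
We keep two central ideas of \cite{FY23}: multiplying $\sqrt{\rho^{(n)}}$ by exponentials on both sides, and recognizing $\CCR(S)$ as a commutant. Formulas \eqref{eq:G} and \eqref{eq:left}, the content of Lemma \ref{lem:tilt}, and the final transfer of mass from infinity also occur there, and we prove what we need of them. The operators in Section \ref{sec:phase} are the phase space translations of the Moyal--Bopp calculus; see \cite{dGL}. Up to a Fourier transform, the vector $\psi$ in Section \ref{sec:gauss} is the square root of a Gaussian state as computed by Yamagami \cite[Section 3]{Yamagami}. The link between geometric means and purification goes back to Pusz and Woronowicz \cite{PW}. Hilbert spaces built from generalized limits go back to Calkin \cite{Calkin}, and embedding a central limit in an ultraproduct is a known technique in operator algebras; see, for example, \cite{Nou}.
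\end{remark}

%--------------------------------------------------------------------
\section{Preliminaries}\label{sec:prelim}
%--------------------------------------------------------------------

This section realizes the Gaussian shift model on $L^2(\R^r)$ and involves no asymptotics. Inner products are linear in the second argument.

\subsection{The CCR algebra as a commutant}\label{sec:phase}

For $\xi\in\R^r$, define unitary operators on $L^2(\R^r)$ by
\[
 (W(\xi)f)(x)=e^{\ii\xi\cdot x}f(x-S\xi),\qquad
 (W'(\xi)f)(x)=e^{\ii\xi\cdot x}f(x+S\xi).
\]
Since $S^\top=-S$, every $W(\xi)$ commutes with every $W'(\eta)$, and
\begin{equation}\label{eq:weyl}
 W(\xi)W(\eta)=e^{\ii\xi^\top S\eta}\,W(\xi+\eta),\qquad
 W'(\xi)W'(\eta)=e^{-\ii\xi^\top S\eta}\,W'(\xi+\eta).
\end{equation}

\begin{lemma}[Commutant]\label{lem:comm}
Let $\cM$ be the algebra of bounded operators that commute with all $W'(\eta)$. There is an isomorphism of von Neumann algebras from $\CCR(S)$ onto $\cM$ that sends $e^{\ii\xi\cdot X}$ to $W(\xi)$.
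\end{lemma}

\begin{proof}
See Appendix \ref{app:comm}.
\end{proof}

We identify $\CCR(S)$ with $\cM$ in what follows.

\subsection{Gaussian vectors}\label{sec:gauss}

Put $G:=\Sigma\#\Sigma^\top$ and $S_V:=V^{-1/2}SV^{-1/2}$. The geometric mean of positive semidefinite matrices is covariant under invertible congruences, and for commuting matrices it is the square root of their product \cite{KA}. Applying this to $I\pm\ii S_V\ge0$ gives
\begin{equation}\label{eq:G}
 G=V^{1/2}(I+S_V^2)^{1/2}V^{1/2}.
\end{equation}
In particular $G$ is real and positive semidefinite. Let $\psi\in L^2(\R^r)$ be the positive unit vector
\[
 \psi(x)={\rm const}\cdot\exp\Bigl\{-\frac12x^\top(V+G)^{-1}x\Bigr\}.
\]
When $S=0$, this is the square root of the density of $N(0,V)$.

\begin{lemma}[Two-sided characteristic function]\label{lem:vector}
The vectors $W(\xi)W'(\eta)\psi$, for $\xi,\eta\in\R^r$, span a dense subspace of $L^2(\R^r)$, and
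\[
 \langle\psi,W(\xi)W'(\eta)\psi\rangle=\chi(\xi,\eta).
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:vector}.
\end{proof}

For $h\in\R^d$, define a selfadjoint operator $Z_h$, a number $v_h$ and a function $g_h$ by
\[
 e^{\ii tZ_h}=W(tFh)\quad(t\in\R),\qquad v_h:=(Fh)^\top V(Fh),\qquad g_h(z):=e^{z/2-v_h/4}.
\]
By Lemma \ref{lem:vector} with $\eta=0$, the law of $Z_h$ in the state $\psi$ is the normal distribution $\mu_h:=N(0,v_h)$. Since $\int g_h^2\,d\mu_h=1$, we obtain a unit vector
\[
 \psi_h:=g_h(Z_h)\psi.
\]

\begin{lemma}[Exponential tilting]\label{lem:tilt}
We have $\langle\psi_h,C\psi_h\rangle=\phi_h(C)$ for all $C\in\cM$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:tilt}.
\end{proof}

%--------------------------------------------------------------------
\section{Proof of Theorems \ref{thm:rep} and \ref{thm:map}}\label{sec:proof}
%--------------------------------------------------------------------

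The proof has three steps. Step 1 uses $D$-extendibility to embed $L^2(\R^r)$ in a Hilbert space of operator sequences. Step 2 uses q-LAN to find the image of $\psi_h$. Step 3 compresses by the embedding.

\subsection*{Step 1}

On sequences $K=(K^{(n)})_n$ of operators $K^{(n)}\in B(\cH^{(n)})$ with bounded Hilbert--Schmidt norms, consider the positive semidefinite form
\[
 \langle K,L\rangle:=\Lim_n\Tr K^{(n)*}L^{(n)}.
\]
Dividing by the null space and completing gives a Hilbert space $\cK$. For $A\in\cA$, the termwise operations $K\mapsto AK$, $K\mapsto KA$ and $K\mapsto K^*$ are bounded for this form, so they extend to $\cK$. Left multiplication $\pi(A)K:=AK$ is a unital $*$-representation of $\cA$, and it commutes with all right multiplications. Put
\[
 \Omega:=\bigl(\sqrt{\rho^{(n)}}\bigr)_n,\qquad w(\xi):=\bigl(e^{\ii\xi\cdot X^{(n)}}\bigr)_n\in\cA.
\]
Then $\Omega=\Omega^*$ is a unit vector, and $w(\xi)$ acts unitarily from either side, with inverse $w(-\xi)$.

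By \eqref{eq:D1},
\[
 \langle w(\xi+\eta)\Omega,\,w(\xi)w(\eta)\Omega\rangle
 =\phi_0\bigl(W(-\xi-\eta)W(\xi)W(\eta)\bigr)=e^{\ii\xi^\top S\eta}.
\]
Both vectors have norm one, so equality holds in the Schwarz inequality. This gives the first of the relations
\begin{equation}\label{eq:left}
 w(\xi)w(\eta)\Omega=e^{\ii\xi^\top S\eta}\,w(\xi+\eta)\Omega,\qquad
 \Omega\,w(\eta)w(\xi)=e^{-\ii\xi^\top S\eta}\,\Omega\,w(\xi+\eta).
\end{equation}
The second is the adjoint of the first at $(-\xi,-\eta)$. From \eqref{eq:left} and \eqref{eq:D2},
\begin{align*}
 \langle w(\xi)\Omega w(\eta),\,w(\xi')\Omega w(\eta')\rangle
 &=\langle\Omega,\,w(-\xi)w(\xi')\,\Omega\,w(\eta')w(-\eta)\rangle\\
 &=e^{\ii(\eta^\top S\eta'-\xi^\top S\xi')}\,\chi(\xi'-\xi,\eta'-\eta).
\end{align*}
By \eqref{eq:weyl} and Lemma \ref{lem:vector}, the vectors $W(\xi)W'(\eta)\psi$ have the same inner products, and their span is dense. Hence there is an isometry
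\[
 U:L^2(\R^r)\to\cK,\qquad UW(\xi)W'(\eta)\psi=w(\xi)\,\Omega\,w(\eta).
\]
Comparing \eqref{eq:weyl} with \eqref{eq:left} on these vectors shows that
\begin{equation}\label{eq:inter}
 UW(\xi)f=w(\xi)(Uf),\qquad UW'(\xi)f=(Uf)\,w(\xi)\qquad(f\in L^2(\R^r)).
\end{equation}

\subsection*{Step 2}

Fix $h\in\R^d$. Since $\Tr R^{(n)}_h\rho^{(n)}R^{(n)}_h\le\Tr\sigma^{(n)}_h=1$, the sequence $\Omega_h:=\bigl(R^{(n)}_h\sqrt{\rho^{(n)}}\bigr)_n$ defines a vector of $\cK$. We claim that
\begin{equation}\label{eq:key}
 U\psi_h=\Omega_h.
\end{equation}

We have $h\cdot\Delta^{(n)}=Fh\cdot X^{(n)}$, and comparing the limit laws of the two sides gives $h^\top Jh=v_h$. Let $Z^{(n)}$ be the sum of this observable and the $o_D$ term in \eqref{eq:qlan}, so that the right-hand side of \eqref{eq:qlan} is $g_h(Z^{(n)})$. The definition of $o_{L^2}$ and \eqref{eq:oD} say, respectively, that
\begin{align}
 \bigl\|\bigl(g_h(Z^{(n)})-R^{(n)}_h\bigr)\sqrt{\rho^{(n)}}\bigr\|_{\HS}&\longrightarrow0,\label{eq:r1}\\
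 \bigl\|\bigl(e^{\ii tZ^{(n)}}-e^{\ii tFh\cdot X^{(n)}}\bigr)\sqrt{\rho^{(n)}}\bigr\|_{\HS}&\longrightarrow0\qquad(t\in\R).\label{eq:r2}
\end{align}
Let $\mu^{(n)}$ be the law of $Z^{(n)}$ under $\rho^{(n)}$, an ordinary probability measure on $\R$. By \eqref{eq:r2} and \eqref{eq:D1}, its characteristic function tends to $e^{-v_ht^2/2}$, so $\mu^{(n)}\to\mu_h$ weakly. By \eqref{eq:r1},
\begin{equation}\label{eq:mass}
 \limsup_{n\to\infty}\int g_h^2\,d\mu^{(n)}\le1=\int g_h^2\,d\mu_h.
\end{equation}

Let $p$ be a finite linear combination of the functions $z\mapsto e^{\ii tz}$, $t\in\R$. By \eqref{eq:r2} and the definition of $U$, we have $Up(Z_h)\psi=\bigl(p(Z^{(n)})\sqrt{\rho^{(n)}}\bigr)_n$. Together with \eqref{eq:r1}, this gives the first equality in
\begin{equation}\label{eq:approx}
 \|\Omega_h-Up(Z_h)\psi\|^2=\Lim_n\int|g_h-p|^2\,d\mu^{(n)}
 \le\int|g_h-p|^2\,d\mu_h=\|U\psi_h-Up(Z_h)\psi\|^2.
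\end{equation}
For the inequality, expand the square. The integral of $g_h^2$ is controlled by \eqref{eq:mass}. The integral of $|p|^2$ converges to its value under $\mu_h$, because $p$ is bounded and continuous. The same holds for $g_hp$, which is continuous and, by \eqref{eq:mass}, bounded in $L^2(\mu^{(n)})$, hence uniformly integrable.

It follows from \eqref{eq:approx} that $\|\Omega_h-U\psi_h\|\le2\|g_h-p\|_{L^2(\mu_h)}$. The functions $p$ are dense in $L^2(\mu_h)$, by uniqueness of Fourier transforms. This proves \eqref{eq:key}.

\subsection*{Step 3}

Define a unital completely positive map on $\cA$ by
\[
 \Phi(A):=U^*\pi(A)U.
\]
Right multiplication by $w(\eta)$ is unitary and commutes with $\pi(A)$. So \eqref{eq:inter} gives $W'(\eta)^*\Phi(A)W'(\eta)=\Phi(A)$ for all $\eta$, that is, $\Phi(A)\in\cM=\CCR(S)$. By Lemma \ref{lem:tilt} and \eqref{eq:key},
\[
 \phi_h(\Phi(A))=\langle\Omega_h,A\Omega_h\rangle=\Lim_n\Tr R^{(n)}_h\rho^{(n)}R^{(n)}_hA^{(n)}.
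\]
Let $\varepsilon^{(n)}\ge0$ be the trace of the singular part of $\sigma^{(n)}_h$. Taking $A=I$ shows that $\Lim_n\varepsilon^{(n)}=0$. Replacing $R^{(n)}_h\rho^{(n)}R^{(n)}_h$ by $\sigma^{(n)}_h$ changes the $n$th trace by at most $\|A\|\varepsilon^{(n)}$. This proves \eqref{eq:map}, and with it Theorem \ref{thm:map}.

Now let $M^{(n)}$ be as in Theorem \ref{thm:rep}, and let $E=\R^s\cup\{\infty\}$ be the one-point compactification. By the Riesz--Markov theorem, applied to matrix coefficients, every unital positive linear map from $C(E)$ to the bounded operators on a Hilbert space is integration against a unique Borel POVM \cite[Chapter 4]{Paulsen}. So there is a unique POVM $\widetilde M$ over $E$ with
\[
 \int_Ef\,d\widetilde M=\Phi\left(\Bigl(\int_{\R^s}f\,dM^{(n)}\Bigr)_n\right)\qquad(f\in C(E)).
\]
The POVM $W'(\eta)^*\widetilde M(\,\cdot\,)W'(\eta)$ has the same integrals. By uniqueness, $\widetilde M$ takes values in $\cM$. By \eqref{eq:map} and the assumed weak convergence,
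\[
 \int_Ef\,d(\phi_h\circ\widetilde M)=\Lim_n\int_{\R^s}f\,d\cL^{(n)}_h=\int_{\R^s}f\,d\cL_h\qquad(f\in C(E)).
\]
Thus, for every $h$, the measure $\phi_h\circ\widetilde M$ equals $\cL_h$ on $\R^s$ and vanishes on $\{\infty\}$. With $\delta_0$ the point mass at the origin,
\[
 M^{(\infty)}(B):=\widetilde M(B)+\delta_0(B)\,\widetilde M(\{\infty\})
\]
is a POVM over $\R^s$ with the required laws. This proves Theorem \ref{thm:rep}. \qed

\begin{remark}
The proof treats each $h$ separately and never uses the form of the point $\theta_0+h/\sqrt n$. It therefore covers the variants noted in \cite[Section 2]{FY23}, where $\sqrt n$ is replaced by another rate or $h$ ranges over a subset of $\R^d$.
\end{remark}

%--------------------------------------------------------------------
\section{Applications}\label{sec:appl}
%--------------------------------------------------------------------

The lower bounds of \cite[Section 5]{FY23} rest on Theorem \ref{thm:rep}. To show that they are attained, one also needs the limit of $X^{(n)}$ under local alternatives. That limit is obtained there from the quantum Le Cam third lemma \cite[Corollary 7.5]{FY20}. For $D$-extendible models it is a by-product of the proof above.

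\begin{corollary}[Le Cam third lemma for a $D$-extension]\label{cor:third}
If the models are q-LAN and $D$-extendible at $\theta_0$, then $(X^{(n)},\sigma^{(n)}_h)\rightsquigarrow N(VFh,\Sigma)$ for every $h\in\R^d$.
\end{corollary}

\begin{proof}
By \eqref{eq:inter}, $\Phi(w(\xi_1)\cdots w(\xi_l))=W(\xi_1)\cdots W(\xi_l)$. Hence \eqref{eq:map} gives
\[
 \Lim_n\Tr\sigma^{(n)}_he^{\ii\xi_1\cdot X^{(n)}}\cdots e^{\ii\xi_l\cdot X^{(n)}}
 =\phi_h\bigl(W(\xi_1)\cdots W(\xi_l)\bigr)
\]
for every generalized limit. Passing to a fixed subsequence and then applying $\Lim$ defines another generalized limit. So the right-hand side is the only cluster point of this bounded sequence of traces.
\end{proof}

%--------------------------------------------------------------------
\section{Conclusions}\label{sec:concl}
%--------------------------------------------------------------------

Each hypothesis of the representation theorem has one role. $D$-extendibility gives two families of vectors the same Gram matrix, and so defines the isometry $U$. The q-LAN expansion gives $U\psi_h=\Omega_h$. Compression by $U$ then transfers all measurements to the Gaussian model through one map $\Phi$.

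Like the original proof, ours is an existence argument: a generalized limit takes the place of a diagonal subsequence, and no rate of convergence results. We have not addressed the question, raised in \cite{FY23}, of how far $D$-extendibility can be weakened.

\appendix

\section*{Appendix}

%--------------------------------------------------------------------
\section{Proofs of Lemmas in Section \ref{sec:prelim}}\label{app:lemmas}
%--------------------------------------------------------------------

\subsection{Proof of Lemma \ref{lem:comm}}\label{app:comm}

In the variable $T^\top x$, the operators $W(T\xi)$ and $W'(T\xi)$ become the operators $W(\xi)$ and $W'(\xi)$ associated with $T^\top ST$. So we may assume that $S$ is the matrix \eqref{eq:normal} and that $X=(z,q,-\ii\partial_q)$. For $\xi=(\gamma,\alpha,\beta)\in\R^c\times\R^k\times\R^k$ we then have $S\xi=(0,-\beta/2,\alpha/2)$.

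Consider the Wigner transform $\kappa\mapsto f$ given by
\[
 f(z,x_1,x_2)=(2\pi)^{-k/2}\int_{\R^k}e^{-\ii x_2\cdot y}\,\kappa\Bigl(z,\,x_1+\frac y2,\,x_1-\frac y2\Bigr)\,dy.
\]
It is a measure-preserving change of variables followed by a partial Fourier transform, hence a unitary map from $L^2(\R^c)\otimes L^2(\R^k)\otimes L^2(\R^k)$ onto $L^2(\R^r)$. Shifting $y$ by $\beta$ in the integral shows that $W(\xi)$ and $W'(\xi)$ correspond to the maps that send $\kappa(z,q,q')$ to
\[
 e^{\ii\gamma\cdot z+\ii\alpha\cdot(q+\beta/2)}\,\kappa(z,q+\beta,q')
 \qquad\text{and}\qquad
 e^{\ii\gamma\cdot z+\ii\alpha\cdot(q'-\beta/2)}\,\kappa(z,q,q'-\beta),
\]
respectively. The first map is $e^{\ii\xi\cdot X}\otimes I$. The maps of the second kind generate $L^\infty(\R^c)\otimes I\otimes B(L^2(\R^k))$.

An operator commutes with all operators on the third factor exactly when it has the form $C\otimes I$. Write $C$ as a matrix of operators on $L^2(\R^c)$, using an orthonormal basis of the second factor. Then $C$ commutes with $L^\infty(\R^c)$ exactly when all its entries do, that is, when they are multiplication operators. Hence $\cM$ corresponds to $\CCR(S)\otimes I$. \qed

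\subsection{Proof of Lemma \ref{lem:vector}}\label{app:vector}

With $a=\xi+\eta$ and $b=S(\eta-\xi)$,
\[
 (W(\xi)W'(\eta)\psi)(x)=e^{\ii a\cdot(x+b/2)}\,\psi(x+b).
\]
For $\xi=\eta$ this is $e^{2\ii\xi\cdot x}\psi(x)$. If $f$ is orthogonal to all these functions, then the integrable function $f\psi$ has zero Fourier transform. Since $\psi>0$, we get $f=0$, which proves density.

The function $\psi^2$ is the density of the normal distribution with mean zero and covariance $(V+G)/2$. Therefore
\begin{align}
 \langle\psi,W(\xi)W'(\eta)\psi\rangle
 &=\int e^{\ii a\cdot x}\,\psi(x-b/2)\,\psi(x+b/2)\,dx\notag\\
 &=\exp\Bigl\{-\frac14a^\top(V+G)a-\frac14b^\top(V+G)^{-1}b\Bigr\}.\label{eq:integral}
\end{align}
The matrix $G_V:=(I+S_V^2)^{1/2}$ commutes with $S_V$, and $S_V^\top S_V=I-G_V^2$. Hence $S_V^\top(I+G_V)^{-1}S_V=I-G_V$. By \eqref{eq:G}, this reads
\[
 S^\top(V+G)^{-1}S=V-G.
\]
The exponent in \eqref{eq:integral} is thus
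\[
 -\frac14(\xi+\eta)^\top(V+G)(\xi+\eta)-\frac14(\xi-\eta)^\top(V-G)(\xi-\eta)
 =-\frac12\xi^\top V\xi-\xi^\top G\eta-\frac12\eta^\top V\eta.
\]
Since $S$ is skew-symmetric and $G$ is symmetric, this is the exponent in \eqref{eq:D2}. \qed

\subsection{Proof of Lemma \ref{lem:tilt}}\label{app:tilt}

Put $u=Fh$. For real $t$, \eqref{eq:weyl} gives $W(tu)W(\xi)W(tu)=W(\xi+2tu)$. So, by Lemma \ref{lem:vector},
\[
 \bigl\langle e^{-\ii\bar tZ_h}\psi,\,W(\xi)\,e^{\ii tZ_h}\psi\bigr\rangle
 =\exp\Bigl\{-\frac12(\xi+2tu)^\top V(\xi+2tu)\Bigr\}.
\]
Both sides are entire functions of $t$, because $\mu_h$ has all exponential moments. Setting $t=-\ii/2$ and multiplying by $e^{-v_h/2}$ yields
\[
 \langle\psi_h,W(\xi)\psi_h\rangle=\exp\Bigl\{\ii\,\xi^\top VFh-\frac12\xi^\top V\xi\Bigr\}=\phi_h(W(\xi)).
\]
The two normal states agree on every $W(\xi)$, and hence on $\cM$. \qed

\end{document}
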